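\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ob}{\overline{\omega}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\title{Difference-in-Differences with no Stayers: Necessary and Sufficient Conditions for Identification and Consistent Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

When a continuous treatment changes for every unit between two dates, a difference-in-differences (DID) has no natural control group. \citet{cdv}, hereafter CDV, replace the stayers used by \citet{stayers} with quasi-stayers, whose treatment barely changes. Their Theorem 1 states that quasi-stayers are sufficient to identify a weighted average of slopes, if potential outcomes are Lipschitz. We strengthen that theorem in two ways. First, we give a condition on the design that is both necessary and sufficient for identification, and sharp bounds when it fails. The condition can hold without any quasi-stayer, and the Lipschitz bound can be replaced by any modulus of continuity. Second, we determine exactly when identification can be turned into estimation. If a bound on the modulus is known, we construct an estimator that is strongly consistent in every design satisfying our condition, with no density, overlap or further smoothness assumption. If the Lipschitz constant is only known to be finite, as in CDV, then no consistent estimator exists. Under mild regularity conditions, our estimator also attains the minimax rate, without knowing how frequent quasi-stayers are.

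\medskip
Among related papers, \citet{had} study designs with and without quasi-stayers in which all units are initially untreated. \citet{heng} dispense with quasi-stayers by changing the target parameter. \citet{chen} uses quasi-stayers in a changes-in-changes model, with a time effect common to all treatment levels. \citet{bk} estimate a similar partial mean under positivity and smoothness conditions. To our knowledge, neither of our two characterizations appears in this literature.

\section{Set-up, assumptions and target parameter}

We follow CDV's notation. A unit has a scalar treatment $D_t$ and an outcome $Y_t$ at dates $t\in\{1,2\}$. First differences are denoted by $\Delta$, and $S=\sgn(\Delta D)$. We call the distribution of $(D_1,D_2)$ the design. A data generating process (DGP) is a joint distribution of treatments and potential outcomes. Relations between random variables hold almost surely (a.s.).

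A \emph{modulus} is a continuous, nondecreasing and subadditive function $\omega:[0,\infty)\to[0,\infty)$ that vanishes at zero and only there. Let $\Omega$ be a nonempty set of moduli, known to the researcher.

\begin{hyp}\label{h:static} (Static model)
The potential outcome at date $t$ is a function $Y_t(d)$ of the date-$t$ treatment alone, and $Y_t=Y_t(D_t)$.
\end{hyp}

\begin{hyp}\label{h:pt} (Parallel trends)
$E[Y_2(D_1)-Y_1(D_1)|D_1,D_2]=m(D_1)$ for some measurable function $m$.
\end{hyp}

\begin{hyp}\label{h:reg} (Bounded treatment, continuous effects)
\begin{enumerate}
\item $D_1$ and $D_2$ are bounded, $E|\Delta D|>0$ and $E|\Delta Y|<\infty$.
\item For some $\omega\in\Omega$, $E\big[|Y_2(D_2)-Y_2(D_1)|\,\big|\,D_1,D_2\big]\le\omega(|\Delta D|)$.
\end{enumerate}
\end{hyp}

The first two assumptions are CDV's. Their Lipschitz condition implies Point 2 of Assumption \ref{h:reg} with $\Omega=\Omega_L:=\{\eta\mapsto K\eta:K>0\}$. A known Lipschitz or H\"older bound corresponds to a singleton $\Omega$. When $\Omega=\Omega_L$, all the DGPs we construct satisfy CDV's own Lipschitz condition, so our negative results also hold in their model.

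\medskip
Two features of the design matter:
$$s(d)=E[S|D_1=d],\qquad \rho(d)=\inf\{\eta\ge 0:P(|\Delta D|\le\eta\,|D_1=d)>0\}.$$
Among units starting from $d$, $s(d)$ is the share whose treatment rises minus the share whose treatment falls, and $\rho(d)$ is the size of the smallest treatment changes.

\begin{hyp}\label{h:design} (Quasi-stayers or balanced switchers)
$s(D_1)\rho(D_1)=0$.
\end{hyp}

At almost every baseline treatment, there must either be stayers or quasi-stayers, or as many increases as decreases. Which of the two holds may vary with the baseline treatment.

\medskip
The target is CDV's weighted average of slopes,
$$\theta_0=\frac{E[S(Y_2(D_2)-Y_2(D_1))]}{E|\Delta D|}.$$
Its identified set $\Theta$ collects its values over the DGPs that satisfy Assumptions \ref{h:static}-\ref{h:reg} and generate the observed distribution of $(Y_1,Y_2,D_1,D_2)$.

\section{Nonparametric identification}

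Let $g(d,\delta)=E[\Delta Y|D_1=d,\Delta D=\delta]$. For a modulus $\omega$, define
$$\underline m(d)=\esssup_\delta\{g(d,\delta)-\omega(|\delta|)\},\qquad \overline m(d)=\essinf_\delta\{g(d,\delta)+\omega(|\delta|)\},$$
where $\delta$ follows the distribution of $\Delta D$ given $D_1=d$. Let $s^+$ and $s^-$ be the positive and negative parts of $s$, and let
$$B_\omega=\frac{E[\,|s(D_1)|\,\omega(\rho(D_1))]}{E|\Delta D|}.$$
Assumption \ref{h:design} holds if and only if $B_\omega=0$.

\begin{thm}\label{t:id}
Suppose that Assumptions \ref{h:static}-\ref{h:reg} hold.
\begin{enumerate}
\item If Assumption \ref{h:design} holds, $\theta_0$ is identified: $\theta_0=(E[S\Delta Y]-\zeta_0)/E|\Delta D|$, with
$$\zeta_0=E\Big[S\,\ind{\rho(D_1)=0}\lim_{\eta\downarrow0}E(\Delta Y|D_1,|\Delta D|\le\eta)\Big].$$
\item If Assumption \ref{h:design} fails and $\Omega$ is closed under multiplication by positive constants, as $\Omega_L$ is, then $\Theta=\R$.
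\item If $\Omega=\{\omega\}$, then
$$\Theta=\left[\frac{E[S\Delta Y-(s^+\overline m-s^-\underline m)(D_1)]}{E|\Delta D|},\ \frac{E[S\Delta Y-(s^+\underline m-s^-\overline m)(D_1)]}{E|\Delta D|}\right].$$
Its length is at most $2B_\omega$, with equality if the treatment has no effect.
\end{enumerate}
\end{thm}

Thus, in CDV's model the data either determine $\theta_0$ or rule out none of its values, and Assumption \ref{h:design} separates the two cases. When $\rho(D_1)=0$, Point 1 is CDV's formula. When $s(D_1)=0$, it reduces to $\theta_0=E[S\Delta Y]/E|\Delta D|$, even if $|\Delta D|$ is bounded away from zero: the trends of units moving up and down cancel. The bounds in Point 3 are in the spirit of those that \citet{kim} derive from smoothness restrictions in cross-sections.

\medskip
Theorem \ref{t:id} also shows that CDV's quasi-stayer assumption must be read conditionally on $D_1$. As stated in the arXiv version of their paper, it requires $P(\Delta D=0)=0$ and $P(|\Delta D|\le\eta)>0$ for all $\eta>0$, whereas their proof uses $\rho(D_1)=0$. The unconditional version is not sufficient. Let $D_1$ be uniform on $[0,1]$, $D_2=2D_1$, $Y_1(d)=0$ and $Y_2(d)=\beta(d-D_2)$. All their stated assumptions hold and $\theta_0=\beta$, but observed outcomes are zero for every $\beta$. By Point 2, identification also fails in nondegenerate designs, for instance if $\Delta D$ is uniform on $[D_1,D_1+1]$ given $D_1$.

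\section{Nonparametric estimation}

We now observe an i.i.d.\ sample of $n$ units. An estimator is consistent under a DGP if it converges in probability to $\theta_0$ under that DGP; no uniformity is required. Let $\ob(\eta)=\sup_{\omega\in\Omega}\omega(\eta)$. The decisive condition is that $\Omega$ be equicontinuous:
\begin{equation}\label{e:equi}
\lim_{\eta\downarrow0}\ob(\eta)=0.
\end{equation}
It holds if $\Omega$ is a singleton, and fails if $\Omega=\Omega_L$.

\medskip
Under \eqref{e:equi}, we construct an estimator in two steps. First, sort units by $D_1$, breaking ties by index. Let $\mathcal K_n=\{1,2,4,\dots,\bar k\}$ be the powers of two not exceeding $n$. For $k\in\mathcal K_n$, cut the sorted sample into $\lfloor n/k\rfloor$ consecutive blocks of $k$ units, and add any remaining units to the last block. Let $\mathcal G_k$ be this set of blocks. In each block $G$, the control $i_G$ is the first unit with the smallest $|\Delta D_i|$. With $S_G=\sum_{i\in G}S_i$, define
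$$\widehat\theta_k=\frac{\sum_{G\in\mathcal G_k}\sum_{i\in G}S_i(\Delta Y_i-\Delta Y_{i_G})}{\sum_{i=1}^n|\Delta D_i|},\qquad
\widehat b_k=\frac{\sum_{G\in\mathcal G_k}|S_G|\,\ob(|\Delta D_{i_G}|)}{\sum_{i=1}^n|\Delta D_i|}.$$
Here $\widehat\theta_k$ is a matched DID, and $\widehat b_k$ bounds the bias due to the change in the controls' own treatment. See \citet{ak} for related worst-case biases of matching estimators.

Large blocks contain better quasi-stayers, but they compare units with different values of $m(D_1)$. As $m$ is only measurable, we have no bound on the resulting error. The second step therefore gives priority to small blocks. Let $\Pi_k(x)$ be the point of $I_k=[\widehat\theta_k-\widehat b_k,\widehat\theta_k+\widehat b_k]$ closest to $x$, and let
$$\widehat\theta=\Pi_1\circ\Pi_2\circ\Pi_4\circ\dots\circ\Pi_{\bar k}\big(\widehat\theta_{\bar k}\big),$$
with $\widehat\theta=0$ if all the $\Delta D_i$ are zero. This rule adapts those of \citet{lepski} and \citet{gn}. There, the size of the noise is known and the bias is not. Here, one part of the bias has a known bound and the rest of the error does not. The only input to $\widehat\theta$ is $\ob$.

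\begin{thm}\label{t:est}
There exists an estimator that is consistent under every DGP satisfying Assumptions \ref{h:static}-\ref{h:design} if and only if \eqref{e:equi} holds. More precisely:
\begin{enumerate}
\item If \eqref{e:equi} and Assumptions \ref{h:static}-\ref{h:reg} hold, then a.s.
$$\limsup_{n\to\infty}|\widehat\theta-\theta_0|\le 2B_{\ob}.$$
In particular, $\widehat\theta\to\theta_0$ a.s.\ under Assumption \ref{h:design}.
\item If \eqref{e:equi} fails, every estimator is inconsistent under some DGP satisfying Assumptions \ref{h:static}-\ref{h:design}. This DGP can be chosen so that $D_1$ is uniform, $\Delta D>0$, observed outcomes take at most two values, and $P(|\Delta D|\le\eta\,|D_1)\ge\eta$ for all $\eta\in[0,1]$.
\item The constant $2$ in Point 1 is optimal. Let $\Omega=\{\omega\}$, and let $\widetilde\theta$ be consistent under every DGP satisfying Assumptions \ref{h:static}-\ref{h:design}. For any $c<2$, there is a DGP satisfying Assumptions \ref{h:static}-\ref{h:reg} with $B_\omega>0$ and $\limsup_n P(|\widetilde\theta-\theta_0|>cB_\omega)=1$.
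\end{enumerate}
\end{thm}

By Point 1, once a modulus is specified, consistency requires nothing beyond the assumptions used for identification. By Point 2, those same assumptions do not allow consistent estimation in CDV's model, even with many quasi-stayers at every baseline treatment. In particular, no data-driven choice of the Lipschitz constant can make $\widehat\theta$ consistent throughout that model. This failure is stronger than the one found by \citet{rr} for average treatment effects, which concerns uniform consistency.

\medskip
To see why it occurs, suppose that the units with the very smallest treatment changes have unusual outcome evolutions. This may be because potential outcomes are steep, in which case those units are the right controls. It may also be because they come from a small, scattered set of baseline treatments with their own trend, in which case they are the wrong controls. The proof builds one DGP in which the second situation mimics the first at infinitely many sample sizes. A known modulus limits how much the first explanation can matter.

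\section{Rate of convergence}

Let $\Omega=\{\eta\mapsto K\eta\}$. Fix $a>0$, $\sigma>0$, $Q\ge0$ and $\kappa,\mu\in(0,1/2]$.

\begin{hyp}\label{h:rate} (Frequency of quasi-stayers, finite quadratic variation)
\begin{enumerate}
\item $|\Delta D|\le1$, $E|\Delta D|\ge\mu$, and $P(|\Delta D|\le\eta\,|D_1)\ge\kappa\eta^a$ for all $\eta\in[0,1]$.
\item $V(\Delta Y|D_1,D_2)\le\sigma^2$.
\item $\sum_j(m(d_{j+1})-m(d_j))^2\le Q^2$ for every finite increasing sequence $(d_j)$.
\end{enumerate}
\end{hyp}

Point 3 holds for some $Q$ if $m$ has bounded variation, or is H\"older of order $1/2$ on the support of $D_1$. The design need not have a density or vary smoothly with $D_1$.

\begin{thm}\label{t:rate}
Let $\mathcal P$ be the set of DGPs satisfying Assumptions \ref{h:static}-\ref{h:reg} and \ref{h:rate}. There are $C_1,C_2>0$, depending only on $(K,a,\sigma,Q,\kappa,\mu)$, such that for all $n\ge1$,
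$$C_1n^{-1/(2+a)}\le\inf_{\widetilde\theta}\sup_{\mathcal P}E|\widetilde\theta-\theta_0|\le\sup_{\mathcal P}E|\widehat\theta-\theta_0|\le C_2n^{-1/(2+a)},$$
where the infimum is over all estimators.
\end{thm}

Since $\widehat\theta$ does not use $(a,\sigma,Q,\kappa,\mu)$, it adapts to these constants, with no logarithmic loss. When $\Delta D$ has a conditional density bounded below near zero, one can take $a=1$, and the error is of order $n^{-1/3}$. The order $n^{-2/5}$ discussed by CDV relies on additional smoothness conditions.

\section*{Appendix: proofs}

Under Assumptions \ref{h:static}-\ref{h:reg}, $g(D_1,\Delta D)-m(D_1)=E[Y_2(D_2)-Y_2(D_1)|D_1,D_2]$. Hence, for some $\omega\in\Omega$,
\begin{equation}\label{e:band}
|g(D_1,\Delta D)-m(D_1)|\le\omega(|\Delta D|).
\end{equation}
In particular $m(D_1)$ is integrable, and
\begin{equation}\label{e:theta}
\theta_0=\frac{E[S(g(D_1,\Delta D)-m(D_1))]}{E|\Delta D|}=\frac{E[S\Delta Y]-E[s(D_1)m(D_1)]}{E|\Delta D|}.
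\end{equation}
The model places no restriction on $m$ other than \eqref{e:band}.

\begin{lem}\label{l:build}
Take a distribution of $(Y_1,Y_2,D_1,D_2)$ satisfying Point 1 of Assumption \ref{h:reg}, and any measurable $m$ satisfying \eqref{e:band} for some $\omega\in\Omega$. This distribution is generated by a DGP that satisfies Assumptions \ref{h:static}-\ref{h:reg} with trend $m$, and for which $|Y_t(d)-Y_t(d')|\le\omega(|d-d'|)$ for all $t,d,d'$.
\end{lem}

\noindent\textit{Proof.} Let $\beta=(g(D_1,\Delta D)-m(D_1))/\omega(|\Delta D|)$, with $\beta=0$ if $\Delta D=0$. By \eqref{e:band}, $|\beta|\le1$. Set
$$Y_1(d)=Y_1,\qquad Y_2(d)=Y_2-\beta\,\omega(|d-D_2|).$$
Then $Y_t(D_t)=Y_t$. The continuity bound holds because $\omega$ is nondecreasing and subadditive. Finally, $Y_2(D_1)-Y_1(D_1)=\Delta Y-g(D_1,\Delta D)+m(D_1)$, including when $\Delta D=0$, by \eqref{e:band}. Its mean given $(D_1,D_2)$ is $m(D_1)$. $\Box$

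\subsection*{Proof of Theorem \ref{t:id}}

\textit{Point 1.} For almost every $d$ with $\rho(d)=0$ and for all $\eta>0$, the event $\{|\Delta D|\le\eta\}$ has positive probability given $D_1=d$, and \eqref{e:band} yields
$$\big|E(\Delta Y|D_1=d,|\Delta D|\le\eta)-m(d)\big|\le\omega(\eta).$$
Thus $\zeta_0=E[s(D_1)\ind{\rho(D_1)=0}m(D_1)]$, which equals $E[s(D_1)m(D_1)]$ by Assumption \ref{h:design}. The formula follows from \eqref{e:theta}. Both the formula and Assumption \ref{h:design} involve only the observed distribution, so $\Theta$ is a singleton.

\medskip\noindent
\textit{Point 2.} For $x\in\R$, let $m_x(d)=m(d)+x\sgn(s(d))\,\omega(\rho(d))$. As $\rho(D_1)\le|\Delta D|$, $m_x$ satisfies \eqref{e:band} with the modulus $(1+|x|)\omega\in\Omega$. By Lemma \ref{l:build} and \eqref{e:theta}, $\theta_0-xB_\omega\in\Theta$. Since $B_\omega>0$, $\Theta=\R$.

\medskip\noindent
\textit{Point 3.} The function $\underline m$ is measurable, because $\underline m(d)\le x$ if and only if $P(g(d,\Delta D)-\omega(|\Delta D|)>x\,|D_1=d)=0$. So is $\overline m$. A function $\widetilde m$ satisfies \eqref{e:band} if and only if $\underline m(D_1)\le\widetilde m(D_1)\le\overline m(D_1)$, and $m$ is one such function. By their definitions, $(\overline m-\underline m)(D_1)\le2\omega(|\Delta D|)$. Taking the essential infimum given $D_1$,
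\begin{equation}\label{e:width}
(\overline m-\underline m)(D_1)\le2\omega(\rho(D_1)).
\end{equation}
Therefore $\underline m(D_1)$ and $\overline m(D_1)$ are integrable. By Lemma \ref{l:build}, $\Theta$ is the range of \eqref{e:theta} as the trend varies between $\underline m$ and $\overline m$. This range is convex. Its endpoints are attained by choosing $\underline m(d)$ or $\overline m(d)$ according to the sign of $s(d)$. Its length is $E[|s(D_1)|(\overline m-\underline m)(D_1)]/E|\Delta D|\le2B_\omega$. If the treatment has no effect, $g(D_1,\Delta D)=m(D_1)$ and \eqref{e:width} is an equality. $\Box$

\subsection*{Proof of Theorem \ref{t:est}, Point 1}

The function $\ob$ is nondecreasing and subadditive. Under \eqref{e:equi} it is therefore finite and continuous, and \eqref{e:band} holds with $\ob$. We use repeatedly that $k\le|G|<2k$ for $G\in\mathcal G_k$.

\medskip\noindent
\textit{Step 1: a finite-sample inequality.} Write $\Delta Y_i=m_i+\tau_i+\varepsilon_i$, with $m_i=m(D_{1i})$ and $\varepsilon_i=\Delta Y_i-g(D_{1i},\Delta D_i)$. Then $|\tau_i|\le\ob(|\Delta D_i|)$. Define
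\begin{align*}
M_n&=\frac1n\sum_i|\Delta D_i|, & Z_n&=\frac1n\sum_i(S_i\tau_i-\theta_0|\Delta D_i|),\\
T_k&=\frac1n\sum_{G\in\mathcal G_k}\sum_{i\in G}S_i(m_i-m_{i_G}), & N_k&=\frac1n\sum_{G\in\mathcal G_k}\sum_{i\in G}S_i(\varepsilon_i-\varepsilon_{i_G}),
\end{align*}
and $H_k=n^{-1}\sum_{G\in\mathcal G_k}|S_G|\,\ob(|\Delta D_{i_G}|)$. If $M_n>0$,
$$M_n(\widehat\theta_k-\theta_0)=Z_n+T_k+N_k-\frac1n\sum_{G\in\mathcal G_k}S_G\tau_{i_G}.$$
The last term is at most $H_k=M_n\widehat b_k$ in absolute value. Hence $M_n\dist(\theta_0,I_k)\le|Z_n|+|T_k|+|N_k|$.

Any point of $I_k$ is within $2\widehat b_k+\dist(\theta_0,I_k)$ of $\theta_0$. Moreover, $\Pi_l(x)$ lies between $x$ and $\Pi_l(\theta_0)$, so $|\Pi_l(x)-\theta_0|\le\max\{|x-\theta_0|,\dist(\theta_0,I_l)\}$. We apply the first fact to the output of $\Pi_k$, and the second to each subsequent projection. This gives, for every $k\in\mathcal K_n$,
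\begin{equation}\label{e:oracle}
M_n|\widehat\theta-\theta_0|\le2H_k+|Z_n|+\max_{l\in\mathcal K_n,\,l\le k}(|T_l|+|N_l|).
\end{equation}
By \eqref{e:theta} and the strong law of large numbers, $Z_n\to0$ and $M_n\to E|\Delta D|$ a.s. In Steps 2 to 4, $k$ is fixed and $n\to\infty$.

\medskip\noindent
\textit{Step 2: $T_k\to0$ a.s.} For a function $f$, let
$$\osc_Gf=\max_{i,j\in G}|f(D_{1i})-f(D_{1j})|,\qquad O_k(f)=\frac1n\sum_{G\in\mathcal G_k}|G|\osc_Gf.$$
We claim that
\begin{equation}\label{e:osc}
O_k(f)\to0\ \text{ a.s.\ whenever }E|f(D_1)|<\infty.
\end{equation}
Similar facts underlie \citet{stone} and \citet{chatterjee}. Given $\epsilon>0$, take a compactly supported Lipschitz function $\widetilde f$ with $E|(f-\widetilde f)(D_1)|\le\epsilon$. Its total variation $v$ is finite. Because blocks are consecutive in the order of $D_1$,
$$\sum_{G\in\mathcal G_k}\osc_Gf\le v+2\sum_i|(f-\widetilde f)(D_{1i})|.$$
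So $\limsup_nO_k(f)\le4k\epsilon$ a.s., which proves \eqref{e:osc}. Finally, $|T_k|\le O_k(m)$.

\medskip\noindent
\textit{Step 3: $N_k\to0$ a.s.} We have $N_k=n^{-1}\sum_iw_i\varepsilon_i$, where $w_i=S_i$ if $i$ is not a control and $w_{i_G}=S_{i_G}-S_G$. The weights depend only on the treatments, and $|w_i|\le2k$. For $J>0$, let
$$\varepsilon_i'=\varepsilon_i\ind{|\varepsilon_i|\le J}-E[\varepsilon_i\ind{|\varepsilon_i|\le J}|D_{1i},D_{2i}].$$
Given the treatments, the $w_i\varepsilon'_i$ are independent, centered and bounded by $4kJ$. By Hoeffding's inequality and the Borel--Cantelli lemma, $n^{-1}\sum_iw_i\varepsilon_i'\to0$ a.s. Then, by the strong law,
$$\limsup_n|N_k|\le2kE|\varepsilon_1-\varepsilon_1'|\le4kE[|\varepsilon_1|\ind{|\varepsilon_1|>J}].$$
The right-hand side vanishes as $J\to\infty$.

\medskip\noindent
\textit{Step 4: a bound on $H_k$.} Let $W<\infty$ be an upper bound on $\ob(|\Delta D|)$. Let $\mathbf D_1=(D_{1i})_{i\le n}$, $s_i=s(D_{1i})$ and $q_x(d)=P(\ob(|\Delta D|)>x\,|D_1=d)$. Given $\mathbf D_1$, the blocks are fixed and $nH_k$ is a sum of at most $n$ independent terms in $[0,2kW]$. As in Step 3, $H_k-E[H_k|\mathbf D_1]\to0$ a.s.

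Next, $|S_G|\le|\sum_{i\in G}(S_i-s_i)|+\sum_{i\in G}|s_i|$, and the first term has conditional mean at most $|G|^{1/2}\le|G|/\sqrt k$. Since $i_G$ minimizes $\ob(|\Delta D_j|)$ over $j\in G$, we have for each $i\in G$
$$E[\ob(|\Delta D_{i_G}|)|\mathbf D_1]=\int_0^W\prod_{j\in G}q_x(D_{1j})\,dx\le\int_0^W\big(q_x(D_{1i})^k+2k\osc_Gq_x\big)dx.$$
The inequality uses $|\prod_ju_j-\prod_jv_j|\le\sum_j|u_j-v_j|$ for numbers in $[0,1]$. Therefore
$$E[H_k|\mathbf D_1]\le\frac W{\sqrt k}+\frac1n\sum_i|s_i|\int_0^Wq_x(D_{1i})^kdx+2k\int_0^WO_k(q_x)\,dx.$$
By \eqref{e:osc} and Fubini's theorem, a.s.\ $O_k(q_x)\to0$ for almost every $x$. As $O_k(q_x)\le1$, the last integral tends to zero a.s. Thus, a.s.,
$$\limsup_nH_k\le h_k:=\frac W{\sqrt k}+E\Big[|s(D_1)|\int_0^Wq_x(D_1)^kdx\Big].$$

\medskip\noindent
\textit{Step 5: conclusion.} By \eqref{e:oracle} and Steps 2 to 4, a.s.\ $\limsup_n|\widehat\theta-\theta_0|\le2h_k/E|\Delta D|$ for every power of two $k$. If $x>\ob(\rho(d))$, continuity gives $\eta>\rho(d)$ with $\ob(\eta)\le x$, so $q_x(d)<1$. By dominated convergence, $\lim_kh_k\le E[|s(D_1)|\,\ob(\rho(D_1))]$. The result follows. $\Box$

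\subsection*{Proof of Theorem \ref{t:est}, Points 2 and 3}

Both points rest on one lemma. It combines random partitions, as in \citet{rr}, with a construction along a subsequence of sample sizes, of the kind used to prove slow rates of convergence \citep[see][Chapter 7]{dgl}.

Fix $\epsilon\in(0,1/2)$ and distributions $(R_\eta)_{\eta\in[0,\epsilon]}$ of $(\Delta D,\Delta Y)$. Let $\lambda$ be Lebesgue measure. Call a Borel function $\ell:[0,1]\to[0,\epsilon]$ \emph{admissible} if it takes countably many values and $\lambda(\ell\ne0)\le\epsilon$. Let $P_\ell$ be the distribution under which $Y_1=0$, $D_1$ is uniform on $[0,1]$, and $(\Delta D,\Delta Y)$ follows $R_{\ell(D_1)}$ given $D_1$. For $\eta\in(0,\epsilon]$, define $P_{\ell,\eta}$ in the same way, with $R_0$ replaced by $(1-\eta)R_0+\eta R_\eta$.

\begin{lem}\label{l:hide}
Let $A_n$ be an event depending on the first $n$ observations. If $P^n_{\ell,\eta}(A_n)\to1$ for all admissible $\ell$ and all $\eta\in(0,\epsilon]$, then $\limsup_nP^n_\ell(A_n)=1$ for some admissible $\ell$.
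\end{lem}

\noindent\textit{Proof.} Starting from $\ell_0=0$ and $n_0=1$, we construct step functions $\ell_j$ and integers $n_j>n_{j-1}$ such that
\begin{equation}\label{e:induct}
P^{n_j}_{\ell_j}(A_{n_j}^c)\le2^{3-j},\qquad\lambda(\ell_j\ne\ell_{j-1})\le\epsilon2^{-j}/n_{j-1}.
\end{equation}
The second inequality ensures that each $\ell_j$ is admissible.

Given $\ell_{j-1}$ and $n_{j-1}$, let $\eta_j=\epsilon2^{-j-2}/n_{j-1}$. Choose $n_j>n_{j-1}$ with $P^{n_j}_{\ell_{j-1},\eta_j}(A_{n_j}^c)\le2^{-j}$. Cut $[0,1]$ into $2^jn_j^2$ intervals of equal length, and mark each independently with probability $\eta_j$. Let $\ell'(d)=\eta_j$ if $\ell_{j-1}(d)=0$ and $d$ is in a marked interval, and $\ell'(d)=\ell_{j-1}(d)$ otherwise.

Draw the marks, and then $n_j$ observations from $P_{\ell'}$. The $D_{1i}$ are independent of the marks, and fall in distinct intervals with probability at least $1-2^{-j}$. Given any such values of the $D_{1i}$, their marks are independent, so the sample has the same conditional distribution as under $P_{\ell_{j-1},\eta_j}$. Taking expectations over the marks,
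$$E[P^{n_j}_{\ell'}(A_{n_j}^c)]\le2^{1-j},\qquad E[\lambda(\ell'\ne\ell_{j-1})]\le\eta_j.$$
By Markov's inequality, each of these two variables exceeds four times its bound with probability at most $1/4$. Hence some realization $\ell_j$ of $\ell'$ satisfies \eqref{e:induct}.

For each $d$, the sequence $(\ell_j(d))_j$ changes value at most once. Its limit $\ell$ is admissible, and $\lambda(\ell\ne\ell_j)\le2^{-j}/n_j$ by \eqref{e:induct}. The total variation distance between $P_\ell^{n_j}$ and $P_{\ell_j}^{n_j}$ is thus at most $2^{-j}$. So $P_\ell^{n_j}(A_{n_j}^c)\le9\times2^{-j}\to0$. $\Box$

\medskip\noindent
\textit{Point 2.} As \eqref{e:equi} fails, there is $\gamma>0$ such that for every $\eta>0$, some $\omega\in\Omega$ has $\omega(\eta)\ge\gamma$. Let $\epsilon=1/10$. Under $R_0$, let $\Delta D$ be uniform on $(0,1)$ and $\Delta Y=0$. Under $R_\eta$ with $\eta>0$, let $\Delta D$ be uniform on $(0,\eta)$ and $\Delta Y=\gamma$. All the $P_\ell$ and $P_{\ell,\eta}$ then have the properties listed in Point 2. They satisfy Assumption \ref{h:design} and $E[\Delta D]\le1/2$.

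The distribution $P_\ell$ is generated by $Y_1(d)=0$ and $Y_2(d)=\gamma\ind{\ell(D_1)\ne0}$. This DGP satisfies Assumptions \ref{h:static}-\ref{h:design}, with $\theta_0=0$.

Now consider $P_{\ell,\eta}$. If $\ell(d)\ne0$, then $g(d,\delta)=\gamma$, and we set $m(d)=\gamma$. If $\ell(d)=0$, the components $\eta R_\eta$ and $(1-\eta)R_0$ contribute $1$ and $1-\eta$ to the density of $\Delta D$ on $(0,\eta)$. Hence $g(d,\delta)=\gamma\ind{\delta<\eta}/(2-\eta)$, and we set $m(d)=\gamma/(2-\eta)$. Then
$$g(D_1,\Delta D)-m(D_1)=-\frac{\gamma}{2-\eta}\ind{\ell(D_1)=0,\ \Delta D\ge\eta},$$
so \eqref{e:band} holds for any $\omega\in\Omega$ with $\omega(\eta)\ge\gamma$. By Lemma \ref{l:build}, $P_{\ell,\eta}$ is generated by a DGP satisfying Assumptions \ref{h:static}-\ref{h:design}, with
$$\theta_0=-\frac{\gamma\,\lambda(\ell=0)(1-\eta)^2}{(2-\eta)E[\Delta D]}\le-0.9^3\gamma<-\frac\gamma2.$$
Suppose that $\widetilde\theta$ is consistent under all these DGPs. Then Lemma \ref{l:hide} applies to $A_n=\{\widetilde\theta<-\gamma/2\}$. So $\widetilde\theta$ is inconsistent under some $P_\ell$, where $\theta_0=0$.

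\medskip\noindent
\textit{Point 3.} Let $\gamma=\omega(1)$, and take $\epsilon\in(0,1/2)$ with $2-2\epsilon\ge c$. Let $R_0$ be the point mass at $(1,\gamma)$. Under $R_\eta$ with $\eta>0$, let $\Delta D$ be uniform on $(0,1)$ and $\Delta Y=0$. In all cases $S=1$, $E[\Delta D]\le1$ and $g(d,\delta)=\gamma\ind{\delta=1}$.

Under $P_{\ell,\eta}$, $\rho=0$ and $m=0$ satisfies \eqref{e:band}. Lemma \ref{l:build} gives a DGP satisfying Assumptions \ref{h:static}-\ref{h:design}, with $\theta_0\ge(1-\epsilon)^2\gamma>(1-2\epsilon)\gamma$. So Lemma \ref{l:hide} applies to $A_n=\{\widetilde\theta>(1-2\epsilon)\gamma\}$. Let $\ell$ be the function it provides.

Under $P_\ell$, $\rho=\ind{\ell=0}$, and $m=2\gamma\ind{\ell=0}$ satisfies \eqref{e:band}. Lemma \ref{l:build} gives a DGP with
$$-\theta_0=B_\omega=\frac{\gamma\,P(\Delta D=1)}{E[\Delta D]}\in(0,\gamma].$$
On $A_n$, $\widetilde\theta-\theta_0>(1-2\epsilon)\gamma+B_\omega\ge cB_\omega$. $\Box$

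\subsection*{Proof of Theorem \ref{t:rate}}

\textit{Upper bound.} We bound the terms of \eqref{e:oracle}. For any $l\in\mathcal K_n$, $\sum_{G\in\mathcal G_l}|G|^2\le2ln$. The weights of Step 3 satisfy $\sum_{i\in G}w_i^2\le(|G|-1)+(|G|-1)^2\le|G|^2$, so $E|N_l|\le\sigma\sqrt{2l/n}$. Because blocks are consecutive, $\sum_{G\in\mathcal G_l}(\osc_Gm)^2\le Q^2$. By the Cauchy--Schwarz inequality, $|T_l|\le O_l(m)\le Q\sqrt{2l/n}$. Summing over powers of two,
$$E\Big[\max_{l\in\mathcal K_n,\,l\le k}(|T_l|+|N_l|)\Big]\le5(\sigma+Q)\sqrt{k/n}.$$
For $G\in\mathcal G_k$,
$$E\big[|\Delta D_{i_G}|\,\big|\,\mathbf D_1\big]\le\int_0^1(1-\kappa\eta^a)^kd\eta\le\int_0^\infty e^{-\kappa k\eta^a}d\eta=\Gamma(1+1/a)(\kappa k)^{-1/a}.$$
Since $|S_G|\le|G|$, $E[H_k]\le K\Gamma(1+1/a)(\kappa k)^{-1/a}$. As $|\theta_0|\le K$, we have $E|Z_n|\le2K/\sqrt n$. Finally, $I_1=[-K,K]$, so $|\widehat\theta-\theta_0|\le2K$ always, and $P(M_n<\mu/2)\le1/(n\mu^2)$ by Chebyshev's inequality. Altogether, for all $k\in\mathcal K_n$,
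$$E|\widehat\theta-\theta_0|\le\frac2\mu\left[\frac{2K\Gamma(1+1/a)}{(\kappa k)^{1/a}}+\frac{2K}{\sqrt n}+5(\sigma+Q)\sqrt{\frac kn}\right]+\frac{2K}{n\mu^2}.$$
It remains to take the largest $k\in\mathcal K_n$ not exceeding $n^{a/(2+a)}$.

\medskip\noindent
\textit{Lower bound.} We use Le Cam's two-point method. Let $D_1$, $\Delta D$ and $\xi$ be independent, with $D_1$ uniform on $[0,1]$ and $\xi\sim\mathcal N(0,\sigma^2)$. Let $P(\Delta D=1)=1/2$ and $P(\Delta D\le\eta)=\eta^a/2$ for $\eta\in[0,1)$. Let $Y_1=0$ and
$$h=\big(\min\{1,\sigma^2/K^2\}/n\big)^{1/(2+a)}.$$
In the first distribution, $Y_2=\xi$ and we take $m=0$. In the second, $Y_2=K\max\{h-\Delta D,0\}+\xi$ and we take $m=Kh$, so that $g(D_1,\Delta D)-m(D_1)=-K\min\{h,\Delta D\}$. By Lemma \ref{l:build}, both are generated by DGPs in $\mathcal P$. The first has $\theta_0=0$ and the second has $\theta_0\le-Kh/2$.

The Kullback--Leibler divergence between the two samples is at most $nK^2h^{2+a}/(4\sigma^2)\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. For any estimator, the two risks then sum to at least $(Kh/2)(1-1/2)$, so one of them is at least $Kh/8$. $\Box$

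\end{document}
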